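\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1.}\ }
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Randomly Initialized One-Layer Neural Networks\\ Separate Data at a Sharp Critical Width}
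\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficiently wide random ReLU layer makes two classes of points linearly separable. We determine the necessary width up to a factor $1+o(1)$, for worst-case and for typical labels, on deterministic data. For a bounded set $X$ of $N$ pairwise separated points in dimension $o(N)$, Gaussian weights, and biases uniform on $[-\lambda,\lambda]$, the answer is governed by
\[n^*=\max\Big\{N,\ \lambda\max_{S\subset X,\,|S|\ge2}|S|/w(S)\Big\},\]
where $w$ is the Gaussian width. The fraction of separable labelings jumps from $0$ to $1$ at width $n^*/2$, and all labelings become separable at width $n^*$. When $\lambda$ is bounded, $n^*=N$ and the margin is inverse polynomial. One untrained layer then attains Cover's capacity, which no feature map of any depth can exceed. For data filling a manifold of fixed dimension we prove the same two transitions, with the Gaussian width replaced by the probability that a random hyperplane meets a set. The main tool is an anti-concentration theorem for the activation pattern of a random neuron.
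\end{abstract}

\tableofcontents

\section{Introduction}

A randomly initialized neural network (RINN) followed by a linear classifier is one of the simplest learning methods \cite{RR}. It can fit its training data only if the random features of the two classes are linearly separable. Dirksen, Genzel, Jacques and Stollenwerk \cite{DGJS} proved that two wide random ReLU layers achieve this, and Ghosal, Mahankali and Sun \cite{GMS} proved that one layer is enough. For $N$ points, the dimension-free widths in both papers can be large powers of $N$.

In the other direction, Cover's counting theorem \cite{Cover} shows that every feature map needs about $N/2$ features to separate a typical labeling, and about $N$ to separate all labelings. These values are attained when the feature vectors are in general position. ReLU features need not be in general position: a neuron vanishes on one side of its hyperplane and is affine on the other, so exact linear relations occur with positive probability. This leaves the following problem.

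\begin{question}\label{q}
Given a set $X$ of $N$ points, at exactly what width does a one-layer RINN make a split $X=X^+\cup X^-$ linearly separable, for most splits or for all of them? Which geometric property of $X$ decides this width, and when is Cover's limit attained?
\end{question}

We answer this question, including the leading constant, for separated data in high dimension and for data filling a manifold of fixed dimension. In both cases there is essentially one obstruction: a subset of the data that is met by too few of the random hyperplanes.

\subsection{Setup and Notations}

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or operator norm, $R\B_2^d$ for the centered ball of radius $R$, and $|\cdot|$ for cardinality or length. The data set is $X=\{x_1,\dots,x_N\}\subset R\B_2^d$, and we identify its subsets with subsets of $[N]$. The \emph{Gaussian width} of $S\subset X$ is $w(S)=\E\max_{x\in S}g\T x$, where $g$ is a standard Gaussian vector.

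A one-layer RINN of width $n$ is the map $\Phi(x)=\ReLU(Wx+b)$, where $W\in\R^{n\times d}$ has independent standard Gaussian entries. Unless stated otherwise, $b\sim\Unif([-\lambda,\lambda]^n)$ is independent of $W$, as in \cite{DGJS,GMS}. We say that $\Phi$ \emph{separates} a labeling $y\in\{\pm1\}^N$ with \emph{margin} $\gamma>0$ if there are a unit vector $a$ and $a_0\in\R$ with $y_i(a\T\Phi(x_i)+a_0)\ge\gamma$ for all $i$.

Our statements concern sequences of data sets with $N\to\infty$. ``With high probability'' means with probability tending to one.

\begin{definition}\label{def:crit}
A sequence $n^*$ is a \emph{critical width} if, for every fixed $\eps\in(0,1)$, each of the following holds with high probability.
\begin{enumerate}
\item[(a)] If $n\ge(1+\eps)n^*$, then $\Phi$ separates all $2^N$ labelings.
\item[(b)] If $n\le(1-\eps)n^*$, then $\Phi$ fails to separate some labeling.
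\item[(c)] If $n\ge(1+\eps)n^*/2$, then $\Phi$ separates $(1-o(1))2^N$ labelings.
\item[(d)] If $n\le(1-\eps)n^*/2$, then $\Phi$ separates only $o(2^N)$ labelings.
\end{enumerate}
\end{definition}

\subsection{Main Results}

The first theorem assumes no randomness or general position of the data, and its formula does not involve the dimension.

\begin{theorem}\label{thm:high}
Fix $\delta,R>0$. Let $X\subset R\B_2^d$ consist of $N$ points at pairwise distances at least $\delta$. Suppose $d=o(N)$ and $R\le\lambda=o(N)$. Then
\begin{equation}\label{eq:nstar}
n^*=n^*(X):=\max_{S\subset X,\ |S|\ge2}\ |S|\max\Big(1,\frac{\lambda}{w(S)}\Big)
\end{equation}
is a critical width. In (a) and (c) the margin is at least $RN^{-C\min(\lambda/R,\sqrt{\log N})}$, where $C=C(\eps,\delta/R)$.

If $\lambda\le c_0\delta\sqrt{\log N}$, for an absolute constant $c_0>0$, then $n^*=N$ and the conclusions hold with no condition on $d$.
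\end{theorem}

By Cover's theorem, (b) and (d) hold with $n^*=N$ for \emph{every} map from $X$ to $\R^n$. So for bounded $\lambda$, a single random ReLU layer has asymptotically the largest possible capacity on every separated data set, with inverse polynomial margin. Neither more layers nor a design adapted to the unlabeled points can lower the two thresholds.

For large biases, such as the choice $\lambda\ge3R\sqrt d$ of \cite{GMS}, the formula reads $n^*=\lambda\max_S|S|/w(S)$. This has order $\lambda N/\sqrt{\log N}$. The Gaussian width, which appears in the exponent of the bounds of \cite{DGJS,GMS}, appears in the denominator of the true answer.

In fixed dimension the distances between points must shrink as $N$ grows. We then only ask that the points do not clump: for some fixed $s>1$ and $K\ge1$,
\begin{equation}\label{eq:pot}
\max_{i\in[N]}\Big(\frac1N\sum_{j\ne i}\|x_i-x_j\|^{-s}\Big)^{1/s}\le K.
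\end{equation}
Let $H=\{x:g\T x=t\}$ be the hyperplane of a random neuron, with $t\sim\Unif([-\lambda,\lambda])$.

\begin{theorem}\label{thm:low}
Fix $d$ and $\lambda\ge R$. Let $\mu$ be a probability measure that is absolutely continuous with respect to volume on a smooth submanifold $\mathcal M\subset\R^d$, possibly an open set. Suppose $X\subset R\B_2^d$ satisfies \eqref{eq:pot} and its empirical measure converges weakly to $\mu$. Then
\begin{equation}\label{eq:alpha}
n^*=\alpha N,\qquad \alpha:=\sup_{E\text{ compact},\ \mu(E)>0}\ \frac{\mu(E)}{\P(H\cap E\ne\emptyset)}\in[1,\infty),
\end{equation}
is a critical width. In (a) and (c) the margin is at least $N^{-C\log\log N}$, where $C=C(\eps,s,K,\lambda,R)$.
\end{theorem}

On a compact manifold or a ball of dimension $k\ge2$, condition \eqref{eq:pot} holds for points at pairwise distances at least $cN^{-1/k}$, with any $s\in(1,k)$. If $k\ge3$, it also holds with high probability for independent samples from a bounded density. To see this, take $s=5/4$ and apply the Marcinkiewicz--Zygmund inequality of order $11/5$ to each of the $N$ averages.

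For example, if $\mu$ is uniform on $R\B_2^d$, then $1/\alpha=\E\min(1,R\|g\|/\lambda)$, the probability that $H$ meets the ball. Indeed, given this event, the distance from $H$ to the origin has a nonincreasing density on $[0,R]$, so it is stochastically smaller than $\|x\|$ for $x\sim\mu$. By rotation invariance we can couple $x$ and the conditioned $H$ so that $x\in H$. Hence the whole ball attains the supremum in \eqref{eq:alpha}.

The method also covers the usual initialization without biases.

\begin{theorem}\label{thm:zero}
Fix $\delta>0$. Let $x_1,\dots,x_N$ be unit vectors in any dimension with $\|x_i\pm x_j\|\ge\delta$ for $i\ne j$. Then $n^*=N$ is a critical width for $\Phi(x)=\ReLU(Wx)$.
\end{theorem}

In all three theorems we prove (a) by showing that the vectors $\Phi(x_i)$ are linearly independent. Thus $n^*$ is also the threshold for interpolating arbitrary real labels. Unlike \cite{DGJS,GMS}, we treat only finite sets, and our hypotheses concern all pairs of points. A particular structured labeling may be separable at a much smaller width. We do not claim that the margins are optimal.

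\subsection{Related Works}

Sufficient widths for separation by RINNs were given in \cite{DGJS,GMS}. The authors of \cite{DGJS} compared their bound with the nearly linear size of designed memorizing networks and expected that it could be improved. Later work treats partly random networks \cite{DFG}, unions of subspaces \cite{XYWQ}, and unbounded classes \cite{LY}.

The closest result is due to Becchetti, Russo and Skorupinski \cite{BRS}. For zero bias and pairwise angles in $[\vartheta,\pi-\vartheta]$, they show that $8\pi N/\vartheta$ neurons give linearly independent features with high probability. With additional logarithmic factors in the width they also obtain a well-conditioned feature matrix. Their bounds are nonasymptotic and cover many activations. For ReLU and fixed $\vartheta$, Theorem~\ref{thm:zero} replaces $8\pi/\vartheta$ by the optimal $1+o(1)$. Their key estimate is that a random neuron escapes a given proper subspace with probability at least $\vartheta/4\pi$. A sharp threshold requires identifying the useful neurons and showing that they escape with probability $1-o(1)$. We use their estimate, and a quantitative variant of it, only for the last small fraction of the dimensions.

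Exact separability thresholds have been obtained through Gaussian universality for random high-dimensional inputs; see for instance \cite{GKLSZ,MRSS}. H\"aberle and B\"olcskei \cite{HB} develop Cover's theory for generic points on low-dimensional sets. In our setting the points are fixed and only the network is random. To our knowledge, the leading constant was not known for either transition in this setting.

Several classical ideas enter the proof. Revealing a random matrix one row at a time goes back to Koml\'os \cite{Kom}. Lemma~\ref{lem:spread} is a form of the Barthe--Forster rescaling \cite{Bar,For}. The use of the Remez inequality for band-limited functions follows Kovrijkine \cite{Kov}, and the energy method for projections is standard \cite{Mat}. Step 1 in the proof of Theorem~\ref{thm:key}(i) is related to the multiple peaks phenomenon \cite{DEZ}. Determinant arguments for matrix anti-concentration appear in \cite{Nie}. Lemma~\ref{lem:cover} is a quantitative version of the nearest-point count of chambers of Klivans and Swartz \cite{KS} and Kabluchko \cite{Kab}.

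\subsection{Proof Strategy}

A neuron whose hyperplane misses a cluster of points is affine on that cluster. So a set $S$ can have independent features only if about $|S|$ hyperplanes pass through it. This gives the lower bounds. The upper bounds say that this condition, which resembles Hall's marriage condition, is also sufficient.

\paragraph{Step 1: Locating the Linear Relations.}
We begin with the $0/1$ matrix that records which neuron is active at which point. If it has a large kernel, then part of the kernel is a subspace $V$ that is evenly spread over some set $S$ of points (Lemma~\ref{lem:spread}).

\paragraph{Step 2: Sliding the Bias.}
The projections of $S$ onto a weight vector cut the bias axis into gaps. If two gaps both give patterns orthogonal to $V$, the points between them form a linear dependence. Spreadness makes this rare: only about $\sqrt M$ out of $M$ consecutive gaps are of this kind in high dimension. A Fourier argument shows that typical gaps are far shorter than $1/\sqrt M$. Hence almost every hyperplane passing through $S$ destroys a relation (Theorem~\ref{thm:key}).

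\paragraph{Step 3: Counting.}
At most $|S|$ relations supported on $S$ can be destroyed. A union bound over $S$ then shows that the pattern matrix has nearly full rank (Proposition~\ref{prop:hall}).

\paragraph{Step 4: Passing to ReLU Features.}
A minor of the feature matrix is multi-affine in the biases. Its top coefficient is, up to sign, a minor of the pattern matrix, hence an integer. This converts rank into bounds on singular values. A few more neurons remove the remaining small singular values (Proposition~\ref{prop:full}).

\paragraph{Step 5: Passing to Typical Labelings.}
A deterministic lemma shows that most labelings are separable once a random half of the feature vectors, together with any one more, is likely to be independent. Taking a random half of the data halves the critical width.

\medskip
The dependencies are as follows.
\[\begin{tikzcd}[column sep=small]
\boxed{\text{Lemmas \ref{lem:spread}--\ref{lem:fill}}}\arrow[r] &
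\boxed{\text{Theorem \ref{thm:key}}}\arrow[r] &
\boxed{\text{Proposition \ref{prop:hall}}}\arrow[dl]\\
\boxed{\text{Lemmas \ref{lem:det}--\ref{lem:stage}}}\arrow[r] &
\boxed{\text{Proposition \ref{prop:full}}}\arrow[r] &
\boxed{\text{Theorems \ref{thm:high}, \ref{thm:low}}}\\
& \boxed{\text{Lemmas \ref{lem:cover}, \ref{lem:half}}}\arrow[ur] &
\end{tikzcd}\]

\section{Activation Patterns Have Nearly Full Rank}\label{sec:two}

By scaling we take $R=1$ from now on, and $N$ is always sufficiently large. Constants $c,C>0$ may depend on the fixed parameters. A \emph{neuron} is a pair $(g,t)$, with weight vector $g$ and bias $-t$. We write
\[z_i=g\T x_i,\qquad \phi=\big((z_i-t)_+\big)_{i\in[N]},\qquad \theta=\big(\1\{z_i>t\}\big)_{i\in[N]}.\]
The \emph{feature matrix} $A$ and the \emph{pattern matrix} $\Theta$ are the $n\times N$ matrices whose rows are the vectors $\phi$ and $\theta$ of the $n$ neurons. The space of vectors supported on $S\subset[N]$ is denoted by $\R^S$. Since $z_i-z_j$ is Gaussian,
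\begin{equation}\label{eq:pair}
\P(|z_i-z_j|\le\ell)\le\ell/\|x_i-x_j\|.
\end{equation}

We use standard concentration results from \cite{BLM}. In particular, $\max_{i\in S}z_i$ has variance at most $1$. In the setting of Theorem~\ref{thm:high}, Sudakov's inequality and the Gaussian maximal inequality give
\begin{equation}\label{eq:sud}
c_0\delta\sqrt{\log|S|}\le w(S)\le\sqrt{2\log N}.
\end{equation}
As $k/\sqrt{\log k}$ increases for $k\ge2$, this shows that $n^*=N$ when $\lambda\le c_0\delta\sqrt{\log N}$. With $\Lambda:=\min(\lambda,\sqrt{\log N})$, it also gives
\begin{equation}\label{eq:order}
c\,\frac{\lambda N}{\Lambda}\le n^*\le C\,\frac{\lambda N}{\Lambda},\qquad
\min\Big(1,\frac{w(S)}{\lambda}\Big)\ge\frac{cN}{n^*}\quad\text{if }|S|\ge\frac N{\log N}.
\end{equation}
Sets with $|S|<N/\log N$ contribute at most $C\lambda N/\log N=o(n^*)$ to \eqref{eq:nstar}. By \eqref{eq:order}, a maximizer in \eqref{eq:nstar} therefore has at least $cN$ points.

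\subsection{Some Preliminary Lemmas}

Call a subspace $V\subset\R^S$ \emph{$\kappa$-spread} on $S$ if, for some positive diagonal matrix $D$, the orthogonal projection $P$ onto $DV$ satisfies $P_{ii}\ge\kappa$ for all $i\in S$. Every subspace of $\R^S$ containing a $\kappa$-spread subspace is $\kappa$-spread. Note also that $\sum_jP_{ij}^2=P_{ii}\le1$.

\begin{lemma}\label{lem:spread}
If $V\subset\R^N$ has dimension at least $3\kappa N>0$, there is $S\subset[N]$ with $|S|\ge\kappa N$ such that $V\cap\R^S$ is $\kappa$-spread on $S$.
\end{lemma}

\begin{proof}
Choose $S$ to maximize $\dim(V\cap\R^S)-2\kappa|S|$. The maximum is at least $\kappa N$, so $|S|\ge\kappa N$. Let $a_i$, $i\in S$, be the rows of a matrix whose columns form a basis of $V\cap\R^S$. By maximality, for $T\subset S$,
\[\rank\{a_i:i\in T\}=\dim(V\cap\R^S)-\dim(V\cap\R^{S\setminus T})\ge2\kappa|T|.\]
For $u\in[0,\infty)^S$ put $F(u)=\log\det\big(\sum_ie^{u_i}a_ia_i\T\big)-\kappa\sum_iu_i$. A basis $\{a_i:i\in B\}$ chosen greedily in decreasing order of $u_i$ satisfies
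\[\sum_{i\in B}u_i=\int_0^\infty\rank\{a_i:u_i>v\}\,dv\ge2\kappa\sum_{i\in S}u_i.\]
The Cauchy--Binet formula now shows that $F(u)-\kappa\sum_iu_i$ is bounded below. So $F$ has a minimizer on $[0,\infty)^S$, where all its partial derivatives are nonnegative. For $D=\diag(e^{u_i/2})$, these derivatives equal $P_{ii}-\kappa$.
\end{proof}

Given distinct reals $z_i$, $i\in S$, call the components of their complement in $\R$ \emph{gaps}. Suppose each gap carries a vector in $\R^S$, and that crossing $z_i$ changes the $i$-th coordinate and no other. The restriction of $\theta$ to $S$, as a function of $t$, is an example. A gap is \emph{null} for $V$ if its vector is orthogonal to $V$.

\begin{lemma}\label{lem:gaps}
Let $V$ be $\kappa$-spread on $S$, with projection $P$. For every interval $J$ and $\ell>0$, the number of null gaps meeting $J$ is at most
\[1+\frac{|J|}\ell+\frac1{\kappa^2}\sum_{i\ne j\in S}P_{ij}^2\,\1\{z_i\in J,\ |z_i-z_j|\le\ell\}.\]
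\end{lemma}

\begin{proof}
List the null gaps meeting $J$ from left to right. The points between two consecutive ones form a nonempty block $T\subset S$ lying in $J$. The difference $u$ of the two vectors is nonzero, supported on $T$, and orthogonal to $V$. Hence $PD^{-1}u=0$, and the $T\times T$ submatrix of $P$ is singular. Its diagonal entries are at least $\kappa$, so its off-diagonal part has operator norm at least $\kappa$. Thus $\sum_{i\ne j\in T}P_{ij}^2\ge\kappa^2$. The blocks occupy disjoint intervals, so at most $|J|/\ell$ of them have diameter greater than $\ell$. Each remaining block contributes at least $1$ to the last term.
\end{proof}

To show that gaps are short we use the Fourier transform $\hat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$. For $|S|\le M$, $\rho>0$ and deterministic shifts $o_i$, let
\begin{equation}\label{eq:f}
f(t)=\frac1{2\rho M}\sum_{i\in S}\1\{|o_i+z_i-t|\le\rho\}.
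\end{equation}
Expanding $|\hat f|^2$ and using $\int(\sin(\rho\xi)/\rho\xi)^2d\xi=\pi/\rho$ gives, for $\Omega>0$,
\begin{equation}\label{eq:tail}
\E\int_{|\xi|>\Omega}|\hat f(\xi)|^2d\xi\le\frac\pi{M\rho}+\frac1{M^2}\sum_{i\ne j\in S}\int_{|\xi|>\Omega}e^{-\xi^2\|x_i-x_j\|^2/2}\,d\xi.
\end{equation}
We also need the Remez inequality \cite[Section 5.1]{BE}: if $p$ is a real polynomial of degree at most $k$ and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|p|\le(4|I|/|E|)^k\sup_E|p|$.

\begin{lemma}\label{lem:fill}
Fix $\delta>0$, and let $M\to\infty$ and $1\le L=o(\sqrt{\log M})$. Let $x_1,\dots,x_M$ have norms at most $L$ and pairwise distances at least $\delta$, and let $|o_i|\le L$. Then the set
\[E=\{t\in[-L,L]:\ |o_i+g\T x_i-t|>M^{-2/3}\text{ for all }i\}\]
satisfies $\E|E|=o(L)$, uniformly in the points and the shifts.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $f$ be the probability density \eqref{eq:f} with $S=[M]$ and $\rho=M^{-2/3}$. It vanishes on $E$. Put $\Omega=\delta^{-1}\sqrt{\log M}$, and define the real function $f_0$ by $\hat f_0=\hat f\,\1_{[-\Omega,\Omega]}$. By \eqref{eq:tail}, $\E\|f-f_0\|_{L^2}^2=O(M^{-1/3})$. Also $\E\int|t|f(t)\,dt\le3L$. With $I=[-6L/\eta,6L/\eta]$, Markov's inequality shows that
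\begin{equation}\label{eq:good}
\|f-f_0\|_{L^2}\le M^{-1/7}\qquad\text{and}\qquad\int_If\ge\frac12
\end{equation}
with probability at least $1-\eta-o(1)$. We claim that \eqref{eq:good} forces $|E|<\eta L$ for large $M$. As $\eta$ is arbitrary, this proves the lemma.

Let $k=\lceil c\log M\rceil$, with $c=c(\eta)$ so small that $(96/\eta^2)^k\le M^{1/40}$. Let $p$ be the Taylor polynomial of $f_0$ at $0$ of degree $k-1$. Since $|\hat f|\le1$, we have $|f_0^{(k)}|\le\Omega^{k+1}$. Since $\Omega L=o(k)$,
\[\sup_I|f_0-p|\le\Omega\Big(\frac{6e\Omega L}{\eta k}\Big)^k\le M^{-1}.\]
Hence $\|f-p\|_{L^2(I)}\le2M^{-1/7}$, which gives $\int_Ip\ge1/4$. If $|E|\ge\eta L$, then by Chebyshev's inequality $|p|\le M^{-1/8}$ on a subset of $E$ of measure at least $\eta L/2$. The Remez inequality yields $\sup_I|p|\le(96/\eta^2)^kM^{-1/8}\le M^{-1/10}$. This contradicts $\int_Ip\ge1/4$.
\end{proof}

\subsection{Showing a Neuron Escapes Every Spread Subspace}

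The next theorem is the core of the paper. The event $G_S$ in it makes precise the phrase ``the hyperplane passes through $S$''.

\begin{theorem}\label{thm:key}
Fix $\eps,\eta\in(0,1)$, and consider either
\begin{enumerate}
\item[(i)] the setting of Theorem~\ref{thm:high}, with any $d$ and with $\kappa=1/\log N$, or
\item[(ii)] the setting of Theorem~\ref{thm:low}, with any fixed $\kappa\in(0,1)$.
\end{enumerate}
For large $N$, one can assign to each $S\subset[N]$ with $|S|\ge\kappa N$ an event $G_S$ for the neuron $(g,t)$, using at most $N$ distinct events, such that
\[\P(G_S)\ge(1-\eps)\frac{|S|}{n^*}\qquad\text{and}\qquad\P(\theta\perp V\mid G_S)\le\eta\]
for every $V$ that is $\kappa$-spread on $S$. In case (i), moreover, $\P(G_S)\ge(1-\eps)\min(1,w(S)/\lambda)$.
\end{theorem}

Both cases combine a bound on the number of null gaps with a bound on the typical length of a gap. In case (i), the number of projections $z_i$ per unit length varies over many powers of $N$ as $t$ moves towards $w(S)$. Both bounds must therefore be expressed in terms of the same local count $M$.

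\begin{proof}[Proof of Case (i) of Theorem~\ref{thm:key}]
Let $\tau_S=\min(\lambda,\lfloor(1-\eps/2)w(S)\rfloor)$ and $G_S=\{|t|\le\tau_S\}$. By \eqref{eq:sud}, $\tau_S\ge1$ and there are $O(\sqrt{\log N})$ such events. Also $\P(G_S)\ge(1-\eps)\min(1,w(S)/\lambda)\ge(1-\eps)|S|/n^*$.

The interval $[-\tau_S,\tau_S]$ is a union of at most $3\tau_S$ unit intervals. It is thus enough to show that
\begin{equation}\label{eq:goal}
\E\,|\{t\in J:\theta\perp V\}|=o(1),\qquad J=[\tau-\tfrac12,\tau+\tfrac12],
\end{equation}
uniformly in $S$, $V$ and $|\tau|\le(1-\eps/2)w$, where $w=w(S)$. Fix $\beta\in(0,1/2)$, and let
\[Y_r(g)=|\{i\in S:|g\T x_i-\tau|\le r\}|.\]

\step{Step 1: Many Points Project Near $\tau$}
Write $\tau=w\cos\omega$ with $\omega\in(0,\pi)$, so that $\sin^2\omega\ge\eps/2$. For independent standard Gaussian vectors $u,u'$, the vectors
\[g=u\cos\omega+u'\sin\omega,\qquad g'=u\sin\omega-u'\cos\omega\]
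are again independent and standard. Let $x_*$ maximize $u\T x$ over $S$. The variable $u\T x_*$ has mean $w$ and variance at most $1$. Given $u$, the variable $u'^{\intercal}x_*$ is centered with variance at most $1$. So $g\T x_*-\tau$ and $g'^{\intercal}x_*-w\sin\omega$ have second moments at most $1$. With probability at least $1-\beta/2$, both are at most $r_0:=2/\sqrt\beta$ in absolute value.

On this event, some point counted by $Y_{r_0}(g)$ has $g'^{\intercal}x_i\ge\frac12w\sin\omega$. Given $g$, such a point exists with probability at most $Y_{r_0}(g)e^{-w^2\sin^2\omega/8}$. Therefore
\[\P\big(Y_{r_0}<e^{w^2\sin^2\omega/16}\big)\le\beta/2+e^{-w^2\sin^2\omega/16}.\]
By \eqref{eq:sud}, there is a constant $c_1>0$ such that $\P(Y_{r_0}\ge N^{c_1})\ge1-\beta$.

\step{Step 2: Choosing the Local Count}
Let $M$ be the least integer with $M\ge N^{c_1}$ and $\P(Y_3>M)\le\beta$. We claim that for some $r=r(\beta)$,
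\begin{equation}\label{eq:M}
\P(Y_3\le M)\ge1-\beta\qquad\text{and}\qquad\P(Y_r\ge M)\ge1-\beta.
\end{equation}
If $M=\lceil N^{c_1}\rceil$, this is Step 1. Otherwise $\P(Y_3\ge M)>\beta$. By Gaussian isoperimetry, with probability at least $1-\beta$ the vector $g$ lies within a distance $r_1(\beta)$ of the set $\{Y_3\ge M\}$. Then $Y_{3+r_1}(g)\ge M$, because $\|x_i\|\le1$.

\step{Step 3: The Gaps in $J$ Are Short}
Now write $g=\sqrt{1-h^2}\,u+hu'$ with $h=(\log N)^{-1/4}$. Condition on a value of $u$ with $Y_r(u)\ge M$, and choose $M$ of the points counted there. For these points,
\[\frac{z_i-\tau}h=o_i+u'^{\intercal}x_i,\qquad|o_i|\le\frac{r+h^2|\tau|}h\le\frac{r+2}h=:L,\]
where $o_i$ depends only on $u$. As $L=o(\sqrt{\log M})$, Lemma~\ref{lem:fill} applies. The part of $J$ farther than $hM^{-2/3}$ from these $z_i$ has conditional expected length $h\cdot o(L)=o(1)$. By \eqref{eq:M},
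\begin{equation}\label{eq:far}
\E\,|\{t\in J:|t-z_i|>M^{-2/3}\text{ for all }i\in S\}|\le\beta+o(1).
\end{equation}

\step{Step 4: Few Gaps in $J$ Are Null}
Let $\ell=M^{-1/2}$. We claim that for distinct $i,j\in S$,
\begin{equation}\label{eq:local}
\P(z_i\in J,\ |z_i-z_j|\le\ell,\ Y_3\le M)\le\frac{3\ell}\delta\,\P(|z_i-\tau|\le2,\ Y_2\le M).
\end{equation}
Let $\xi$ be the coordinate of $g$ in the direction of $x_i-x_j$, and condition on the orthogonal component of $g$. The left event forces $|\xi|\le\ell/\delta\le1/2$, so it has conditional probability at most $\ell/\delta$. Varying $\xi$ within $[-1/2,1/2]$ moves each projection by at most $1$. So if the left event holds for some $\xi$, the right event holds for all $|\xi|\le1/2$, and has conditional probability at least $1/3$. This proves \eqref{eq:local}.

Multiply \eqref{eq:local} by $P_{ij}^2$ and sum over $j$ and then over $i$. The result is at most $(3\ell/\delta)\E[Y_2\1\{Y_2\le M\}]\le3\sqrt M/\delta$. By Lemma~\ref{lem:gaps}, the number of null gaps meeting $J$, multiplied by $\1\{Y_3\le M\}$, has expectation $O(\sqrt M\log^2N)$. In each gap, the points within $M^{-2/3}$ of an endpoint have total length at most $2M^{-2/3}$. Together with \eqref{eq:M} and \eqref{eq:far}, this bounds the left side of \eqref{eq:goal} by
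\[2\beta+o(1)+O(M^{-1/6}\log^2N)=2\beta+o(1).\]
Since $\beta$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Case (ii) of Theorem~\ref{thm:key}]
We attach an event to each measure $\nu\le\mu$ and then use compactness. Write $|\nu|$ for the total mass.

\step{Step 1: The Events}
By \eqref{eq:pot}, Jensen's inequality and weak convergence (applied to truncations of the kernel), $\int\|x-x'\|^{-1}d\mu(x')\le K$ for every $x$ in the support of $\mu$. Hence
\[\E\int_\R|\hat\nu(\xi g)|^2d\xi=\sqrt{2\pi}\iint\|x-x'\|^{-1}d\nu(x)\,d\nu(x')\le\sqrt{2\pi}K|\nu|.\]
So for almost every $g$, the image of $\nu$ under $x\mapsto g\T x$ has a density $f_\nu(g,\cdot)$, and $\E\int f_\nu^2\,dt\le K|\nu|$. Put $G(\nu)=\{f_\nu(g,t)>0\}$.

Since $\E\int_{-1}^1f_\nu\,dt\ge|\nu|/2$, the Cauchy--Schwarz inequality gives $\P(G(\nu))\ge|\nu|/(8K\lambda)$. If $\nu$ is the restriction of $\mu$ to a compact set $E$, then $G(\nu)$ almost surely implies $H\cap E\ne\emptyset$. Thus $\alpha\le8K\lambda$. Taking $E$ to be the support of $\mu$ shows $\alpha\ge1$.

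\step{Step 2: Their Probabilities}
We show that $\P(G(\nu))\ge|\nu|/\alpha$. Let $U\subset\mathcal M$ be the set where $\nu$ has positive density with respect to volume. Let $E\subset\mathcal M$ be a compact set of Lebesgue density points of $U$. Fix $g$ for which $f_\nu(g,\cdot)$ exists, and let $Z=\{t:f_\nu(g,t)=0\}$ and $U'=\{x\in\mathcal M:g\T x\in Z\}$. Then $\nu(U')=0$, so $U\cap U'$ has zero volume.

By the theorems of Lebesgue and Sard, almost every $t\in Z$ is a density point of $Z$ and a regular value of $x\mapsto g\T x$ on $\mathcal M$. Suppose such a $t$ equals $g\T x_0$ with $x_0\in E$. In a chart around $x_0$ with first coordinate $g\T x$, both $U$ and $U'$ have density one at $x_0$. This is impossible. Hence $H\cap E\ne\emptyset$ almost surely implies $G(\nu)$, and
\[\P(G(\nu))\ge\P(H\cap E\ne\emptyset)\ge\mu(E)/\alpha\ge\nu(E)/\alpha.\]
We can take $\nu(E)$ arbitrarily close to $|\nu|$.

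\step{Step 3: Escaping $V$}
Let $\mu_S$ put mass $1/N$ at each point of $S$. Suppose that $\mu_S\to\nu$ weakly along a sequence of sets, with $N\to\infty$. We show that
\begin{equation}\label{eq:esc}
\P\big(G(\nu)\cap\{\theta\perp V\}\big)\to0
\end{equation}
uniformly over $V$ that are $\kappa$-spread on $S$. Let $f$ be given by \eqref{eq:f} with $M=N$, $o_i=0$ and $\rho=(\log N)/N$. Then $|\hat f|\le1$ and $\hat f(\xi)\to\hat\nu(\xi g)$ for all $g$ and $\xi$. By \eqref{eq:pot} and the bound $e^{-v^2/2}\le C|v|^{-s}$, the right side of \eqref{eq:tail} is at most $\pi/\log N+C\Omega^{1-s}$. Plancherel's theorem gives $\E\int(f-f_\nu)^2dt\to0$. In particular, $\P(G(\nu)\cap\{f(t)=0\})\to0$.

If $f(t)>0$ and $\theta\perp V$, then almost surely $t$ lies in a null gap, within $\rho$ of an endpoint. Condition \eqref{eq:pot} implies $\|x_i-x_j\|^{-1}\le KN^{1/s}$. Apply Lemma~\ref{lem:gaps} and \eqref{eq:pair} with $J=[-\lambda,\lambda]$ and $\ell=N^{-(1+1/s)/2}$. The expected number of null gaps meeting $J$ is $O(N^{(1+1/s)/2})=o(1/\rho)$. This proves \eqref{eq:esc}.

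\step{Step 4: Compactness}
The set $\mathcal K=\{\nu\le\mu:|\nu|\ge\kappa\}$ is compact in the weak topology, which is metrizable. By Steps 2 and 3, each $\nu\in\mathcal K$ has an open neighborhood such that, for all large $N$, the choice $G_S=G(\nu)$ works for every $S$ with $\mu_S$ in that neighborhood. Otherwise we could find a sequence $\mu_S\to\nu$ contradicting these steps. Finitely many of the neighborhoods cover $\mathcal K$. As $N\to\infty$, all limit points of measures $\mu_S$ with $|S|\ge\kappa N$ lie in $\mathcal K$. So for large $N$, these neighborhoods contain every such $\mu_S$.
\end{proof}

\subsection{Showing the Pattern Matrix Has a Small Kernel}

\begin{proposition}\label{prop:hall}
In either setting of Theorem~\ref{thm:key}, fix $\eps,\kappa\in(0,1)$. If $n\ge(1+\eps)n^*$, then $\dim\ker\Theta<3\kappa N$ with probability at least $1-e^{-cN}$.
\end{proposition}

\begin{proof}
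Choose $\eta$ with $\eta^{\eps\kappa/4}\le1/16$, and apply Theorem~\ref{thm:key} with parameters $\eps/4$ and $\eta$. In case (i), its conclusion for $1/\log N$ implies the conclusion for our fixed $\kappa$. We have $n\P(G_S)\ge(1+\eps/2)|S|$. Use Chernoff's inequality and a union bound over the at most $N$ distinct events. With probability $1-e^{-cN}$, every $G_S$ then contains at least $k_S:=\lceil(1+\eps/4)|S|\rceil$ of the $n$ neurons.

Extend the neurons to an infinite independent sequence, and fix $S$ with $|S|\ge\kappa N$. The first $k_S$ neurons in $G_S$ are independent samples from the law conditioned on $G_S$. Let $V_j\subset\R^S$ be the subspace orthogonal to the patterns of the first $j$ of them. Call step $j$ \emph{wasted} if $V_{j-1}$ is $\kappa$-spread on $S$ and $V_j=V_{j-1}$. Given the past, a step is wasted with probability at most $\eta$. The probability of at least $\eps|S|/4$ wasted steps is therefore at most $2^{k_S}\eta^{\eps\kappa N/4}\le4^{-N}$. With probability at least $1-2^{-N}$, this happens for no $S$.

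Suppose both good events hold and $\dim\ker\Theta\ge3\kappa N$. Lemma~\ref{lem:spread} gives $S$ such that $\ker\Theta\cap\R^S$ is $\kappa$-spread on $S$. Each $V_j$ with $j\le k_S$ contains this subspace, so it is $\kappa$-spread too. The dimension of $V_j$ can drop at most $|S|$ times. Thus at least $k_S-|S|\ge\eps|S|/4$ steps are wasted, a contradiction.
\end{proof}

\section{From Activation Patterns to Linear Separation}

\subsection{Passing to ReLU Features}

Let $\df_\gamma(A)$ be the number of eigenvalues of $A\T A$ below $\gamma^2$. Equivalently, it is the least codimension of a subspace on which $\|Au\|\ge\gamma\|u\|$. Adding rows cannot increase it. Our aim is to reach $\df_\gamma(A)=0$.

We never need more than $N^3$ neurons, and $1\le\lambda\le N$. With probability at least $1-e^{-N}$, all entries of $A$ are then at most $2N$, and so
\begin{equation}\label{eq:norm}
\|A\|\le N^4.
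\end{equation}

\begin{lemma}\label{lem:det}
Let $n\le N^3$, $1\le m\le N$ and $\gamma=N^{-16N/m}$. With probability $1-O(N^{-3})$, we have $\df_\gamma(A)\le\dim\ker\Theta+m$.
\end{lemma}

\begin{proof}
Given $W$ and $\Theta$, the thresholds $t_j$ are independent and uniform on intervals $I_j$. Each $I_j$ is one of at most $N+1$ pieces of $[-\lambda,\lambda]$ determined by $W$. So all $|I_j|\ge N^{-8}$ with probability at least $1-N^{-4}$. Condition on such $W$ and $\Theta$.

Choose a nonsingular $r\times r$ submatrix of $\Theta$ with $r=\rank\Theta$, and number its rows $1,\dots,r$. Let $D_k$ be its determinant after the first $k$ rows are replaced by the corresponding rows of $A$. Then $D_0$ is a nonzero integer. Since $\phi=(z_i\theta_i)_i-t\theta$, the quantity $D_k+t_kD_{k-1}$ depends only on $t_1,\dots,t_{k-1}$, and so does $D_{k-1}$. Hence
\[\P(|D_k|<N^{-12}|D_{k-1}|)\le2N^{-12}/|I_k|\le2N^{-4}.\]
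So $|D_r|\ge N^{-12N}$ with probability at least $1-2N^{-3}$. If the corresponding submatrix of $A$ had at least $m$ singular values below $\gamma$, then \eqref{eq:norm} would give $|D_r|<\gamma^mN^{4N}=N^{-12N}$. Thus this submatrix, and hence $A$, has at least $r-m$ singular values that are at least $\gamma$.
\end{proof}

The next two lemmas use only \eqref{eq:pot}. In the setting of Theorem~\ref{thm:high} it holds with $s=\infty$ and $K=\max(1,1/\delta)$. Let $\Pi_V$ be the orthogonal projection onto $V$, and put
\[p(k)=\frac{(k/N)^{1/s}}{2000K\lambda}.\]
The first lemma adapts the single-crossing argument of \cite{BRS}.

\begin{lemma}\label{lem:ball}
If $V\subset\R^N$ has dimension at least $k\ge1$, then $\P(\|\Pi_V\phi\|\ge N^{-4})\ge p(k)$.
\end{lemma}

\begin{proof}
An extreme point $u$ of $V\cap[-1,1]^N$ has at least $k$ coordinates equal to $\pm1$, so $L:=\sum_i|u_i|\ge k$. By H\"older's inequality and \eqref{eq:pot}, for every $i$,
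\[\sum_{j\ne i}\frac{|u_j|}{\|x_i-x_j\|}\le B:=KL^{1-1/s}N^{1/s}\in[1,KN].\]
Put $\ell_i=|u_i|/(100B)$, $J_i=[z_i-2\ell_i,z_i+2\ell_i]$ and $T=\{i:|u_i|\ge1/(2N)\}$. Then $\sum_{i\in T}|u_i|\ge L/2$. Call $i\in T$ \emph{isolated} if $|z_i|\le1/2$ and $\sum_{j\ne i}|u_j|\1\{z_j\in J_i\}\le|u_i|/4$. By \eqref{eq:pair}, the last sum has mean at most $2\ell_iB=|u_i|/50$. So $i$ is isolated with probability at least $0.38-0.08=0.3$.

Let $F(t)=u\T\phi=\sum_ju_j(z_j-t)_+$. If $i$ is isolated and $|t-z_i|\le\ell_i/2$, then
\[|F(t+\ell_i)-2F(t)+F(t-\ell_i)|=\Big|\sum_ju_j(\ell_i-|z_j-t|)_+\Big|\ge\frac{\ell_i|u_i|}4.\]
One of these three values of $|F|$ is thus at least $\ell_i|u_i|/16\ge\chi:=1/(6400KN^3)$. Hence $|F|\ge\chi$ on a subset of $J_i\subset[-1,1]$ of measure at least $\ell_i$.

The density of $z_i-z_j$ is at most $0.4/\|x_i-x_j\|$, so
\[\sum_{j\ne i}\E|J_i\cap J_j|\le\sum_{j\ne i}\frac{0.4\cdot16\,\ell_i\ell_j}{\|x_i-x_j\|}\le0.1\,\ell_i.\]
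By Bonferroni's inequality, $\{t\in[-1,1]:|F(t)|\ge\chi\}$ has expected measure at least $0.2\sum_{i\in T}\ell_i\ge L/(1000B)\ge2\lambda p(k)$. On this set, $\|\Pi_V\phi\|\ge\chi/\sqrt N\ge N^{-4}$.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $\gamma\le1$ and $1\le k\le m\le N$, and let $A$ be a fixed matrix with $\df_\gamma(A)\le m$. Append the feature matrix $A'$ of $\lceil8(m+\log^2N)/p(k)\rceil$ new neurons. With probability at least $1-N^{-4}$, the resulting matrix $A''$ satisfies $\df_{\gamma N^{-20}}(A'')<k$.
\end{lemma}

\begin{proof}
Let $V$ be spanned by the eigenvectors of $A\T A$ with eigenvalues below $\gamma^2$. Let $Q_j=\sum_{l\le j}(\Pi_V\phi_l)(\Pi_V\phi_l)\T$, as an operator on $V$, where $\phi_l$ are the new rows. Put $\zeta=N^{-30}$.

Suppose $Q_{j-1}$ has at least $k$ eigenvalues below $\zeta$. Call step $j$ a \emph{success} if the projection of $\phi_j$ onto the span of their eigenvectors has norm at least $N^{-4}$. By Lemma~\ref{lem:ball}, this has conditional probability at least $p(k)$. At a success,
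\[\frac{\det(Q_j+\zeta)}{\det(Q_{j-1}+\zeta)}=1+(\Pi_V\phi_j)\T(Q_{j-1}+\zeta)^{-1}\Pi_V\phi_j\ge\frac{N^{-8}}{2\zeta}\ge N^{21}.\]
The determinant never decreases. If $A'$ satisfies \eqref{eq:norm}, it grows in total by a factor at most $N^{39m}$, so there are fewer than $2m$ successes. By Chernoff's inequality, the probability of having fewer than $2m$ successes while $k$ small eigenvalues remain throughout is at most $e^{-\log^2N}$.

So with the stated probability, $\|A'\|\le N^4$ and there is a subspace $V'$ of codimension less than $k$ in $V$ on which $\|A'u\|\ge N^{-15}\|u\|$. Take a unit vector $u=u_1+u_2$ with $u_1\in V'$ and $u_2\in V^\perp$. If $\|u_2\|\ge N^{-20}$, then $\|Au\|\ge\gamma N^{-20}$. Otherwise $\|A'u\|\ge N^{-15}/2-N^{-16}\ge N^{-20}$.
\end{proof}

\begin{proposition}\label{prop:full}
Fix $\eps\in(0,1)$ and let $n\ge(1+\eps)n^*$. With probability at least $1-N^{-2}$, we have $\|Au\|\ge\gamma\|u\|$ for all $u\in\R^N$, where
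\begin{enumerate}
\item[(i)] $\gamma=N^{-C\Lambda}$ in the setting of Theorem~\ref{thm:high}, with any $d$;
\item[(ii)] $\gamma=N^{-C\log\log N}$ in the setting of Theorem~\ref{thm:low}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa$ and $v$ be small constants. By Proposition~\ref{prop:hall}, the first $\lceil(1+\eps/4)n^*\rceil$ neurons leave $\dim\ker\Theta<3\kappa N$.

(i) As long as $\dim\ker\Theta\ge3N/\log N$, Lemma~\ref{lem:spread} gives a $(1/\log N)$-spread subspace of the kernel on a set of size at least $N/\log N$. By Theorem~\ref{thm:key}(i) and \eqref{eq:order}, a new neuron then reduces the kernel with probability at least $cN/n^*$, where $c$ does not depend on $\kappa$. For small $\kappa$, Chernoff's inequality shows that $\lceil\eps n^*/4\rceil$ more neurons bring the dimension below $3N/\log N$, except with exponentially small probability.

Lemma~\ref{lem:det} with $m=vN/\Lambda$ now gives $\df_{\gamma_0}(A)\le2vN/\Lambda$ for $\gamma_0=N^{-16\Lambda/v}$. Apply Lemma~\ref{lem:stage} once, with $k=1$. As $s=\infty$, it uses at most $Cv\lambda N/\Lambda$ neurons. By \eqref{eq:order}, this is at most $\eps n^*/4$ for small $v$.

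(ii) Take $\kappa=v/6$. Lemma~\ref{lem:det} with $m=vN/2$ gives $\df_{\gamma_0}(A)\le vN$ for $\gamma_0=N^{-32/v}$. Let $\sigma=(1+s)/2\in(1,s)$ and $v_j=v^{\sigma^j}$. For $j=0,1,\dots$, apply Lemma~\ref{lem:stage} with $m=v_jN$ and $k=\max(1,v_{j+1}N)$, and stop after the first round with $k=1$. There are $O(\log\log N)$ rounds. They use at most
\[CN\sum_{j\ge0}v_j^{1-\sigma/s}+O(N^{1/s}\log^3N)\]
neurons, which is at most $\eps N/2\le\eps n^*/2$ for small $v$.

In both cases the failure probabilities add up to $O(N^{-3})$.
\end{proof}

\subsection{Passing to Typical Labelings}

The following deterministic lemma replaces the general position hypothesis in Cover's theorem.

\begin{lemma}\label{lem:cover}
Let $v_1,\dots,v_N$ be vectors of norm at most $B$, and let $\gamma>0$. Call $I\subset[N]$ \emph{good} if $\|\sum_iu_iv_i\|\ge\gamma\|u\|$ for every $j\in[N]$ and every $u\in\R^{I\cup\{j\}}$. If there are $\mathcal G$ good sets, then at least $(1-2/N)\mathcal G$ labelings of the $v_i$ are linearly separable with margin $\gamma^2/(4BN^4)$.
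\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector in the span of the $v_i$. For good $I$, write $\xi=p_I-\sum_{i\in I}\beta_iv_i$ with $p_I\perp v_i$ for all $i\in I$. For $j\notin I$, the variable $p_I\T v_j$ is a centered Gaussian. Its standard deviation is the distance from $v_j$ to the span of $\{v_i:i\in I\}$, which is at least $\gamma$. So with probability at least $1-2/N$,
\begin{equation}\label{eq:pI}
\|p_I\|\le N\qquad\text{and}\qquad|p_I\T v_j|\ge\gamma/N^2\quad\text{for all }j\notin I.
\end{equation}
Fix $\xi$ for which \eqref{eq:pI} holds for at least $(1-2/N)\mathcal G$ good sets. To each of these sets assign a labeling $y$ with $y_i\beta_i\ge0$ for $i\in I$ and $y_jp_I\T v_j>0$ for $j\notin I$.

This assignment is injective. Indeed, $p_I$ lies in the cone $\mathcal C_y=\{a:y_ia\T v_i\ge0\text{ for all }i\}$, and for $a\in\mathcal C_y$,
\[(p_I-\xi)\T(a-p_I)=\sum_{i\in I}|\beta_i|\,y_ia\T v_i\ge0.\]
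So $p_I$ is the point of $\mathcal C_y$ nearest to $\xi$. Thus $y$ determines $p_I$, and $p_I$ determines $I=\{i:p_I\T v_i=0\}$.

Since $I$ is good, there is $q$ with $q\T v_i=y_i$ for $i\in I$ and $\|q\|\le\sqrt N/\gamma$. Put $h=\gamma^2/(2BN^3)$ and $a=p_I+hq$, and note that $\gamma\le B$. Then $y_ia\T v_i=h$ for $i\in I$, and \eqref{eq:pI} gives $y_ja\T v_j\ge\gamma/(2N^2)\ge h$ for $j\notin I$. As $\|a\|\le2N$, the margin is at least $h/(2N)$.
\end{proof}

\begin{lemma}\label{lem:half}
In the setting of Theorem~\ref{thm:high}, with any $d$, let $I$ be a uniformly random subset of $[N]$. With high probability, $n^*(I\cup\{j\})\le(1/2+o(1))\,n^*(X)$ for all $j\in[N]$.
\end{lemma}

\begin{proof}
Let $r_\tau(I)$ be the largest size of a subset of $I$ with Gaussian width at most $\tau$. The difference $r_\tau(I)-r_\tau(I^c)$ has mean zero and changes by at most $2$ when one index is moved. By the bounded differences inequality, with high probability it is at most $N^{2/3}$ for all integers $0\le\tau\le N$.

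The variance bound for Gaussian maxima gives $w(S\cup S')\le\max(w(S),w(S'))+2$. Therefore
\[r_\tau(I)+r_\tau(I^c)\le r_{\tau+2}([N])\le1+n^*(X)\min\Big(1,\frac{\tau+2}\lambda\Big).\]
For $S\subset I\cup\{j\}$, take $\tau=\lceil w(S)\rceil$ to obtain
\[|S|\le r_\tau(I)+1\le\frac{n^*(X)}2\min\Big(1,\frac{w(S)+3}\lambda\Big)+N^{2/3}.\]
If $|S|\ge N/\log N$, then $w(S)\to\infty$, and so $|S|\max(1,\lambda/w(S))\le(1/2+o(1))n^*(X)$. Smaller sets contribute $o(n^*(X))$, as noted after \eqref{eq:order}.
\end{proof}

\subsection{Passing to Zero Bias}

A random projective change of coordinates turns one component of the weight vector into a bias.

\begin{proposition}\label{prop:zero}
In the setting of Theorem~\ref{thm:zero}, fix $\eps\in(0,1)$ and let $n\ge(1+\eps)N$. Then $\Phi(x_1),\dots,\Phi(x_N)$ are linearly independent with probability at least $1-e^{-cN}$.
\end{proposition}

\begin{proof}
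Let $g,g'$ be standard Gaussian vectors and $t\sim\Unif([-1,1])$, all independent. Then $(g-tg')/\sqrt{1+t^2}$ is standard Gaussian. Rescaling rows does not change the rank, so we may use $g-tg'$ as the weight vector. Put $x_i'=x_i/(g'^{\intercal}x_i)$ and redefine $z_i=g\T x_i'$. The feature vector becomes
\[\phi(t)=\big(\ReLU((g'^{\intercal}x_i)(z_i-t))\big)_{i\in[N]}.\]
Its derivative in $t$ is constant between the $z_i$, and crossing $z_i$ changes exactly its $i$-th coordinate. The distance from $x_i$ to the line $\R x_j$ is at least $\delta/2$. Hence $\|x_i'-x_j'\|\ge\delta/(2|g'^{\intercal}x_i|)$, and averaging \eqref{eq:pair} over $g'$ gives $\P(|z_i-z_j|\le\ell)\le2\ell/\delta$.

Fix $\kappa>0$, and let $V$ be $\kappa$-spread on $S$ with $|S|\ge\kappa N$. Apply Lemma~\ref{lem:gaps} to the derivative, with $J=[-1,1]$ and $\ell=N^{-1/2}$. The expected number of null gaps meeting $J$ is $O(\sqrt N)$. On a gap that is not null, $\phi(t)\perp V$ for at most one $t$.

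Fix $L\ge1$. With probability at least $1-4/L$, at least $M=\lceil\kappa N/2\rceil$ indices $i\in S$ satisfy $1/L\le|g'^{\intercal}x_i|\le L$. The corresponding $x_i'$ have norms at most $L$ and pairwise distances at least $\delta/(2L)$. Given such a $g'$, Lemma~\ref{lem:fill} shows that $t$ is within $M^{-2/3}$ of one of their $z_i$ with probability $1-o(1)$. Thus
\[\P(\phi\perp V)\le4/L+o(1)+O(\sqrt N\,M^{-2/3}).\]
As $L$ is arbitrary, this probability is $o(1)$, uniformly in $S$ and $V$.

By Lemma~\ref{lem:spread}, each new neuron therefore reduces $\ker A$ with probability $1-o(1)$ while $\dim\ker A\ge3\kappa N$. By Chernoff's inequality, this phase ends within $(1+\eps/2)N$ neurons, except with exponentially small probability.

To finish, we use the uniform anti-concentration lemma of \cite[Section 3]{BRS}. It states that for unit vectors with pairwise angles in $[\vartheta,\pi-\vartheta]$, the vector $(\ReLU(g\T x_i))_i$ lies outside any given proper subspace with probability at least $\vartheta/4\pi$. Here we may take $\vartheta=\delta$. If $\kappa$ is a small multiple of $\eps\delta$, the remaining neurons remove the kernel, except with exponentially small probability.
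\end{proof}

\subsection{Proof of Theorems \ref{thm:high}, \ref{thm:low} and \ref{thm:zero}}

\step{Step 1: Part (a)}
By Propositions~\ref{prop:full} and~\ref{prop:zero}, with high probability $\|Au\|\ge\gamma\|u\|$ for all $u$. Here $\gamma$ is given by Proposition~\ref{prop:full}, or is merely positive in the case of zero bias. The columns of $A$ are the vectors $\Phi(x_i)$. For each labeling $y$ there is $a$ with $A\T a=y$ and $\|a\|\le\sqrt N/\gamma$. So $y$ is separated with margin $\gamma/\sqrt N$.

\step{Step 2: Part (c)}
Extra neurons can be given zero output weight, so assume $n=\lceil(1+\eps)n^*/2\rceil$. Let $I\subset[N]$ be uniformly random and independent of $\Phi$. With high probability, every set $I\cup\{j\}$ has $(1/2+o(1))N$ points, satisfies the hypotheses of the theorem in question, and has its own value of $n^*$ at most $(1/2+o(1))n^*$. For Theorem~\ref{thm:high} this is Lemma~\ref{lem:half}, and for Theorem~\ref{thm:zero} it is immediate. For Theorem~\ref{thm:low}, condition \eqref{eq:pot} persists with $3K$ in place of $K$. Moreover, Hoeffding's inequality for a countable dense family of test functions shows that the empirical measures still converge to $\mu$, so $\alpha$ is unchanged.

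Apply Proposition~\ref{prop:full} or~\ref{prop:zero} to these sets, with $\eps/2$ in place of $\eps$. The propositions hold along every admissible sequence of data sets, so they apply uniformly over these choices of $I$ and $j$. Each application fails with probability $O(N^{-2})$. By a union bound over $j$, the set $I$ is good for the vectors $v_i=\Phi(x_i)$ with probability $1-o(1)$. By Markov's inequality, with high probability over $\Phi$ there are $(1-o(1))2^N$ good sets. Lemma~\ref{lem:cover} and \eqref{eq:norm} give (c) with the stated margins. For zero bias, we apply the lemma with a sufficiently small $\gamma>0$ depending on $\Phi$.

\step{Step 3: Parts (b) and (d)}
By Cover's theorem \cite{Cover}, $m$ vectors spanning a space of dimension at most $r$ admit at most
\[2\sum_{k=0}^{r}\binom{m-1}k\]
labelings that are separable by an affine hyperplane. This is less than $2^m$ if $r<m-1$, and it is $o(2^m)$ if $r\le(1-\eps/3)m/2$. A separable labeling of $X$ restricts to a separable labeling of each subset. It is therefore enough to find a deterministic $S$ with $|S|\ge cN$ such that, for $n\le n^*$, with high probability
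\begin{equation}\label{eq:rank}
\dim\operatorname{span}\Phi(S)\le(1+\eps/2)\frac n{n^*}|S|+o(N).
\end{equation}
If $n^*=N$, take $S=X$. This covers Theorem~\ref{thm:zero} and the last assertion of Theorem~\ref{thm:high}.

In the remaining case of Theorem~\ref{thm:high}, let $S$ be a maximizer in \eqref{eq:nstar}. Then $|S|\ge cN$ and $w(S)/\lambda=|S|/n^*$. The threshold $t$ lies between $\min_{i\in S}z_i$ and $\max_{i\in S}z_i$ with probability at most $w(S)/\lambda$. With high probability, at most $n|S|/n^*+o(N)$ neurons have this property. All other neurons are affine on $S$, and together they contribute at most $d+1=o(N)$ to the rank. This proves \eqref{eq:rank}.

For Theorem~\ref{thm:low}, choose a compact $E$ with $\P(H\cap E\ne\emptyset)<(1+\eps/2)\mu(E)/\alpha$. Cover $E$ by finitely many open balls centered in $E$, and let $U$ be their union. If the balls are small enough, then by compactness the same bound holds for $\P(H\cap U\ne\emptyset)$. Let $S=X\cap U$. Weak convergence gives $|S|\ge(\mu(E)-o(1))N$. With high probability, at most $(1+\eps/2)n|S|/n^*+o(N)$ of the hyperplanes meet $U$. The other neurons are affine on each ball, so they contribute $O(1)$ to the rank. This proves \eqref{eq:rank} and completes the proof. \qed

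\section{Conclusion}

A one-layer RINN undergoes two sharp transitions on a fixed data set. Typical labelings become separable at width $n^*/2$, and all labelings at width $n^*$. The critical width is determined by the subset that receives the fewest hyperplanes per point. This leads to a Gaussian width formula in high dimension and a hyperplane hitting formula in fixed dimension. On separated data with bounded or zero bias, $n^*=N$, so an untrained ReLU layer attains Cover's capacity. The size of the transition windows and the optimal margin just above them remain open.

\end{document}
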